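\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eos}{\mathsf{end}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sig}{sig}

\title{A Finite Test for Recurrent Networks: Two Ackermannian Length Bounds\\
and the Decidability of Smooth Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivalence of recurrent language models is known to be undecidable when
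the activation is ReLU. We show that smooth activations change the
answer, and we determine how long a string may be needed to tell two
smooth models apart.
The \emph{finite test} (Theorem~\ref{thm:upper}): two smooth recurrent
models whose outputs agree up to a computable length agree on all
strings. The length is Ackermannian in the size of the models and
independent of their real weights. The result covers LSTMs, GRUs and
state-space models, with normalisation and at any depth.
The \emph{Ackermann barrier} (Theorem~\ref{thm:lower}): no primitive
recursive length suffices, even for single-layer softplus networks with
weights in $\{-1,0,1\}$. Equivalence of rational softplus networks is
decidable and Ackermann-complete.
Both theorems are unconditional. For the same softplus networks, no
computable length suffices if probabilities are replaced by binary
labels. Under Schanuel's conjecture, equivalence is also decidable for
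LSTMs, GRUs and state-space models, and is PSPACE-complete for
single-layer $\tanh$ networks.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Can finitely many strings show that two recurrent networks define the
same language model? A student may reproduce its teacher's next-token
probabilities on every short input. One would like a length, computable
from the two architectures, beyond which no first disagreement can occur.

For ReLU networks there is no such length. They simulate Turing
machines~\cite{siegelmann}, and a simulated machine can leave the output
untouched until it halts. Chen et al.~\cite{chen2018} used this to prove
equivalence undecidable. The recurrent models in common use, however, are
built from sigmoid, $\tanh$, softplus, SiLU and normalisation. Smooth
networks can also simulate Turing machines~\cite{kilian}, which suggests
that the same conclusion should hold. To our knowledge the question has
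remained open.

We show that a computable length exists for all of these models. The
states from which two models agree for $n$ steps form a decreasing
sequence of sets. Analyticity forces every decrease to lower the dimension
of some piece of the set, and the theory of Pfaffian functions limits the
number of pieces. The sequence therefore stops.

It can take very long to stop. Softplus neurons multiply exactly after a
change of coordinates, and this suffices to simulate counter machines
with resets. Replacing ReLU by softplus in the model of~\cite{chen2018}
thus turns an undecidable problem into an Ackermann-complete one.

\paragraph{Contribution.}
We prove a weight-independent length bound for smooth recurrent models,
and show that its Ackermannian growth is necessary. We classify softplus
equivalence exactly, and show that binary labels admit no computable bound
in that class. We then give finer results for state-space stacks, $\tanh$
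networks and LSTMs. The strategy follows the theory of polynomial
automata~\cite{benedikt}. The new steps are a quantitative descent for
transcendental updates and an exact simulation by neurons that receive the
token only through a bias.

\paragraph{Organisation.}
Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:framework} fixes the model.
The two main theorems are in Section~\ref{sec:theorems}.
Section~\ref{sec:decide} draws the boundary of decidability, and
Section~\ref{sec:frontier} treats particular architectures.
Sections~\ref{sec:implications} and~\ref{sec:conclusion} discuss
consequences and open questions.

\section{Related Work}
\label{sec:related}

\textbf{Equivalence of neural models.}
Chen et al.~\cite{chen2018} prove that equivalence and minimisation are
undecidable for single-layer ReLU language models with rational weights.
Marzouk and de la Higuera~\cite{marzouk} prove undecidability of
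equivalence between such a model and a weighted automaton. Both
constructions use the fact that ReLU vanishes on an interval. Li and
Wu~\cite{liwu} test identities between fixed circuits with non-nested
exponentials. Their circuits have no recurrence.

\textbf{Length generalisation.}
Chen, Ma and Li~\cite{chen2025} ask which model classes admit a computable
training length that guarantees correctness at all lengths. They relate
this to decidability of equivalence. Yang et al.~\cite{yang} show that
no such length exists for C-RASP and the corresponding transformers. These
results concern binary labels. Theorem~\ref{thm:upper} gives a positive
answer for smooth recurrent models with real-valued labels.

\textbf{Polynomial automata.}
The closest precedent is the theorem of Benedikt et al.~\cite{benedikt}
that zeroness of polynomial automata has Ackermannian complexity. We take
from it the backward chain of zero sets and the idea of simulating a reset
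machine so that illegal runs output zero. Novikov and
Yakovenko~\cite{novikov} bound such chains for polynomial dynamics, and
observe that dimension-preserving maps give shorter ones. We use that
observation in Proposition~\ref{prop:invertible}. These bounds rest on
polynomial ideals and degrees, and do not apply to an LSTM.

\textbf{Tame geometry.}
Khovanskii~\cite{khovanskii} bounds the number of components of a Pfaffian
set, and Gabrielov and Vorobjov~\cite{gv95,gv04} stratify such sets
effectively. That descending chains of Pfaffian zero sets terminate goes
back to Tougeron~\cite{tougeron}. We need the time of termination to be
computable and uniform in the weights. Lemma~\ref{lem:descent} is a
standard estimate for controlled sequences; see~\cite{figueira}.

\section{Formal Framework}
\label{sec:framework}

\begin{definition}[Smooth Circuit]
A \emph{smooth circuit} on $\R^m$ is a straight-line program with real
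constants and gates $+$, $\times$, $\exp$, $\erf$, $1/x$, $\log x$ and
$\sqrt{x}$. The arguments of the last three must be positive for every
input in $\R^m$. Its \emph{size} counts inputs, constants, gates and
outputs.
\end{definition}

\begin{definition}[Smooth Recurrent Model]
A \emph{smooth recurrent model} over a finite alphabet $\Sigma$ consists of
an initial state $h_0\in\R^m$, smooth circuits $F_a\colon\R^m\to\R^m$ for
$a\in\Sigma$, and a smooth output circuit $O$. Its output on
$w=a_1\cdots a_n$ is $O(F_{a_n}\circ\cdots\circ F_{a_1}(h_0))$.
\end{definition}

\begin{remark}
Smooth circuits express the sigmoid $\sig$, $\tanh$, softplus, SiLU, GELU,
softmax, and LayerNorm or RMSNorm with $\varepsilon>0$. The definition
therefore includes stacks of LSTM, GRU and selective state-space layers.
It also includes sliding-window attention, with the cache as part of the
state.
\end{remark}

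\begin{definition}[Equivalence]
A string \emph{separates} two models if their outputs on it differ. The
models are \emph{equivalent} if no string separates them. For a pair of
models, $m$ denotes the sum of the state dimensions, and the \emph{size}
$s$ is $|\Sigma|$ plus the sizes of all their circuits.
\end{definition}

\begin{definition}[Elman Network]
An \emph{Elman network} with activation $\varphi$ has
$F_a(h)=\varphi(Wh+b_a)$ and $O(h)=\operatorname{softmax}(Vh+d)$. The
output is a distribution on $\Sigma\cup\{\eos\}$. The network is
\emph{rational} if $W,b_a,V,d,h_0$ are rational. We write
$\sigma(x)=\log(1+e^x)$ for softplus.
\end{definition}

Let $A_0(t)=t+1$ and $A_{k+1}(t)=A_k^{(t+1)}(t)$, where the superscript
denotes iteration. Each $A_k$ is increasing and satisfies $A_k(t)>t$. A
bound is \emph{elementary} if it is at most a tower of exponentials of
fixed height. Such a bound is dominated on all $t\ge1$ by some $A_k$. The
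class \textsc{Ackermann} consists of the problems decidable in time
$A_{p(n)}(p(n))$ for a primitive recursive $p$. Completeness is under
primitive recursive reductions, and no complete problem is primitive
recursive~\cite{schmitz}.

The following conjecture is used only in Corollary~\ref{cor:decide} and
Proposition~\ref{prop:tanh}.

\begin{assumption}[Schanuel's Conjecture]
\label{asm:schanuel}
If $v_1,\dots,v_r\in\R$ are linearly independent over $\Q$, then
$\Q(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at
least $r$.
\end{assumption}

\subsection{Running Example: A Single Counter}
\label{sec:example}

\textbf{Setup.}
Take one letter, $h_0=0$ and $F(h)=h+1$. We compare this model with the
constant output $0$. Let $Z_n$ be the set of states from which the output
is zero on all strings of length less than $n$.

\textbf{A ReLU output.}
For $O(h)=\max(0,h-\theta)$ we have $Z_n=(-\infty,\theta-n+1]$ when
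$n\ge1$. The sets shrink forever without losing dimension. The weight
$\theta$ can postpone the first disagreement arbitrarily.

\textbf{A smooth output.}
For $O(h)=h(h-1)(h-2)$ the sets are
$\R,\{0,1,2\},\{0,1\},\{0\},\emptyset$. The first step replaces one piece
of dimension one by three pieces of dimension zero. Each later step removes
a piece. Theorem~\ref{thm:upper} shows that every smooth model follows
this pattern.

\section{Two Length Theorems}
\label{sec:theorems}

\subsection{The Finite Test}

\begin{theorem}[Finite Test]
\label{thm:upper}
There is an absolute constant $c$ with the following property. If a pair
of smooth recurrent models of size $s$ and total dimension $m$ agrees on
all strings of length at most $A_{m+c}(s)$, then the models are equivalent.
\end{theorem}

We first state the geometric input. A \emph{Pfaffian chain} on $\R^m$ is a
list of real-analytic functions $f_1,\dots,f_r$ such that each
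$\partial f_j/\partial x_i$ is a real polynomial in $x,f_1,\dots,f_j$. A
\emph{basic set} is defined by a finite conjunction of conditions $P=0$
and $P>0$, where each $P$ is a real polynomial in $x$ and a common chain.
It has \emph{format} at most $t$ if $m$, $r$, the number of conditions and
the degrees of all these polynomials are at most $t$. The format ignores
the values of the coefficients. Concatenating chains shows that formats
add under intersection.

\begin{fact}[\cite{gv95,khovanskii}; see also \cite{gv04}]
\label{fact:strat}
There is an increasing elementary function $E$ such that every basic set of
format at most $t$ is a disjoint union of at most $E(t)$ embedded
real-analytic submanifolds of $\R^m$. Each of them is a basic set of format
at most $E(t)$ and has at most $E(t)$ connected components.
\end{fact}

A \emph{cell} of format at most $t$ is a connected component of a basic set
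of format at most $t$ that is an embedded analytic submanifold.

\begin{lemma}[Cutting a Cell]
\label{lem:cut}
Let $M$ be a cell of format at most $t$, and let $G$ be a scalar smooth
circuit of size at most $t$. Either $G$ vanishes on $M$, or
$M\cap\{G=0\}$ is a disjoint union of at most $E(3t)^2$ cells, each of
format at most $E(3t)$ and dimension less than $\dim M$.
\end{lemma}

\begin{proof}
List the gate values of $G$ in order. Insert $1/u$ before each gate
$\log u$ or $\sqrt u$, and insert $e^{-u^2}$ before each gate $\erf u$.
All listed functions are analytic on $\R^m$. For every partial derivative
$\partial$,
\begin{align*}
\partial e^u&=e^u\,\partial u, &
\partial(1/u)&=-(1/u)^2\,\partial u, &
\partial\log u&=(1/u)\,\partial u,\\
\partial\sqrt u&=\tfrac12\sqrt u\,(1/u)\,\partial u, &
\partial e^{-u^2}&=-2u\,e^{-u^2}\partial u, &
\partial\erf u&=\tfrac{2}{\sqrt\pi}\,e^{-u^2}\partial u .
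\end{align*}
With the sum and product rules, this shows that the list is a Pfaffian
chain. Its length and degree grow by at most two per gate. Hence $\{G=0\}$
has format at most $2t$.

Let $M$ be a component of the basic set $S$, and apply
Fact~\ref{fact:strat} to $S\cap\{G=0\}$. This gives at most $E(3t)^2$
cells. Each is a connected subset of $S$, so it lies in $M$ or is disjoint
from $M$. If a cell inside $M$ has dimension $\dim M$, it is open in $M$.
The analytic function $G$ then vanishes on all of the connected manifold
$M$.
\end{proof}

\begin{lemma}[Controlled Descent]
\label{lem:descent}
Let $v_0>\cdots>v_{L-1}$ be lexicographically decreasing in $\N^k$, with
every entry of $v_n$ at most $A_j^{(n)}(t)$. Then
$L\le A_j^{(L)}(t)\le A_{j+k}(t)$.
\end{lemma}

\begin{proof}
The first inequality follows from $A_j(t)>t$. We prove the second by
induction on $k$. If $k=0$, then $L\le1$. Otherwise split the sequence into
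at most $t+1$ blocks on which the first coordinate is constant. Consider a
block of length $\ell$ that starts at index $n$. Deleting the first
coordinate and applying the induction hypothesis gives
$A_j^{(n+\ell)}(t)\le A_{j+k-1}(A_j^{(n)}(t))$. Composing over the blocks
gives $A_j^{(L)}(t)\le A_{j+k-1}^{(t+1)}(t)=A_{j+k}(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the two models side by side on $\R^m$. Write $F_a$ for the joint
update and $h_0$ for the joint initial state. Let $D(h)$ be the squared
distance between the two outputs.

\emph{Step 1: one stationary step is enough.}
Define non-negative smooth circuits by $G_0=0$ and
$G_{n+1}=D+\sum_a G_n\circ F_a$, and let $Z_n=\{G_n=0\}$. This is the set
of states from which no string of length less than $n$ separates the
models. The sets decrease, and
\begin{equation}
\label{eq:chain}
Z_{n+1}=\{D=0\}\cap\bigcap_{a\in\Sigma}F_a^{-1}(Z_n).
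\end{equation}
If $Z_{N+1}=Z_N$, then~\eqref{eq:chain} gives $Z_n=Z_N$ for all $n\ge N$.
Agreement on strings of length less than $N$ then puts $h_0$ in every $Z_n$,
so the models are equivalent. It remains to bound the first such $N$.

\emph{Step 2: every other step lowers a profile.}
We build a partition $\mathcal P_n$ of $Z_n$ into cells, starting from
$\mathcal P_0=\{\R^m\}$. To obtain $\mathcal P_{n+1}$, keep each cell of
$\mathcal P_n$ on which $G_{n+1}$ vanishes. Replace every other cell as in
Lemma~\ref{lem:cut}. Let $v_n\in\N^{m+1}$ list the numbers of cells in
$\mathcal P_n$ of dimensions $m,m-1,\dots,0$.

If $Z_{n+1}\ne Z_n$, some cell is replaced. Let $k$ be the largest
dimension of a replaced cell. The counts above dimension $k$ are unchanged
and the count in dimension $k$ falls. Hence $v_{n+1}<v_n$
lexicographically.

\emph{Step 3: the profiles are controlled.}
Suppose that $t\ge s$ bounds the size of $G_n$ and the number and formats
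of the cells in $\mathcal P_n$. Then $G_{n+1}$ has size $O(t^2)$. By
Lemma~\ref{lem:cut}, a fixed elementary function of $t$ bounds the same
quantities at stage $n+1$. Choose $j$ such that $A_j$ dominates that
function. The choice does not depend on the models. The value $t=s$ works
at stage $0$, so every entry of $v_n$ is at most $A_j^{(n)}(s)$.

By Lemma~\ref{lem:descent}, a stationary step occurs at some
$N\le A_{j+m+1}(s)$. Take $c=j+1$.
\end{proof}

\subsection{The Ackermann Barrier}
\label{sec:lower}

\begin{theorem}[Ackermann Barrier]
\label{thm:lower}
For Elman networks with softplus activation:
\begin{enumerate}[label=(\roman*),noitemsep]
\item Equivalence of rational networks is decidable and
\textsc{Ackermann}-complete.
\item No primitive recursive function of $s$ bounds the length of a
shortest separating string.
\end{enumerate}
The lower bounds hold with $W,V,d,h_0$ over $\{-1,0,1\}$ and all $b_a$ over
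$\{-2,\dots,2\}$. The alphabet is part of the input.
\end{theorem}

A \emph{reset machine} is a finite directed graph with a start vertex, a
target vertex $\star$, and counters that are initially zero. Each edge
increments a counter, decrements a counter, resets a counter to zero, or
does nothing. A \emph{run} is a path from the start that never decrements
a counter whose value is zero.

\begin{fact}[\cite{schnoebelen}; see also \cite{schmitz}]
\label{fact:reset}
Deciding whether a reset machine has a run to its target is
\textsc{Ackermann}-hard.
\end{fact}

By adding a new target, we may assume that $\star$ is not the start and
that every edge into $\star$ does nothing.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Steps 1--4 give the lower bounds, and Step 5 gives the algorithm.

\emph{Step 1: register programs are Elman networks.}
Consider real registers $x=(x_1,\dots,x_k)$ that are updated
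simultaneously on reading $a$. Suppose each new value is a signed sum of
terms $\varphi(\ell(x)+\beta_a)$, with $\ell$ linear. Give every term its
own neuron. Then $x=Ch$, where each column of $C$ has one non-zero entry,
equal to $\pm1$. If $\Lambda$ has the forms $\ell$ as its rows, the update
is $h'=\varphi(\Lambda Ch+b_a)$. When $\Lambda$ has entries in
$\{-1,0,1\}$, so does $\Lambda C$. Adding $\varphi(0)-\varphi(0)$ to each
sum lets us realise any initial values in $\{0,1\}$ by a vector $h_0$ of
zeros and ones.

\emph{Step 2: softplus multiplies.}
Since $\sigma(y)-\sigma(-y)=y$, affine terms are allowed in these sums. So
is
\[
x\boxplus y:=\sigma(x+y)-\sigma(x-y)-y=\log\frac{1+e^{x+y}}{e^x+e^y}.
\]
This is the box-plus operation of iterative decoding~\cite{hagenauer}. For
$T(x)=\tanh(x/2)=(e^x-1)/(e^x+1)$,
\begin{equation}
\label{eq:box}
T(x\boxplus y)=\frac{1+e^{x+y}-e^x-e^y}{1+e^{x+y}+e^x+e^y}=T(x)\,T(y).
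\end{equation}
In particular, $x\boxplus y$ has the sign of $xy$. Put $\lambda=T(1)$ and
$\rho=T(2)/T(1)>1$.

\emph{Step 3: counters.}
Given a reset machine, let $\Sigma$ be its set of edges. Counter $i$ has
two registers $p_i,q_i$, both initially $1$, with updates
\[
p_i'=(p_i\boxplus\alpha)+\gamma,\qquad q_i'=(q_i\boxplus\beta)+\gamma,
\qquad
(\alpha,\beta,\gamma)=
\begin{cases}
(2,1,0)&\text{if $a$ increments $i$,}\\
(1,2,0)&\text{if $a$ decrements $i$,}\\
(0,0,1)&\text{if $a$ resets $i$,}\\
(1,1,0)&\text{otherwise.}
\end{cases}
\]
The letter enters only through biases. Let $k_i\in\Z$ be the value obtained
by performing the operations of the first $n$ letters, whether or not they
are legal. Induction using~\eqref{eq:box} gives, after $n$ letters,
\begin{equation}
\label{eq:counter}
T(p_i)=\rho^{k_i}\,T(q_i),\qquad T(p_i),\,T(q_i)\ge\lambda^{n+1}.
\end{equation}
Hence $p_i-q_i$ has the sign of $k_i$.

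\emph{Step 4: control.}
Write $[\cdot]$ for a zero-one indicator. Add a register $y_v$ for each
vertex $v$, and registers $g,r,o$:
\begin{equation}
\label{eq:control}
\begin{aligned}
y_v'&=\sum_{\text{edges }b\colon u\to v}y_u\boxplus[a=b],\\
g'&=[a\text{ is not a decrement}]
   +\sum_i(p_i-q_i)\boxplus[a\text{ decrements }i],\\
r'&=r\boxplus g,\qquad o'=r\boxplus y_\star .
\end{aligned}
\end{equation}
Initially $g=r=y_{\mathrm{start}}=1$, and the other new registers are zero.
After $n$ letters the following hold.
\begin{itemize}[noitemsep]
\item If the letters form a path from the start to $v$, then
$T(y_v)=\lambda^{n+1}$. Otherwise $y_v=0$.
\item $g=0$ exactly when letter $n$ decrements a counter of value zero.
\item $r=0$ if one of the first $n-1$ letters decrements a counter of value
zero. Otherwise $r>0$.
\end{itemize}
The last edge of a path to $\star$ does nothing. So after $n+1$ letters,
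$o>0$ if the first $n$ letters form a run to $\star$, and $o=0$ otherwise.

Give $\eos$ the logit $o$ and every other symbol the logit $0$. Compare
this network with one whose logits are all zero. The separating strings are
exactly the runs to $\star$ followed by one more letter. The construction
takes polynomial time and has the stated weights, so
Fact~\ref{fact:reset} gives hardness. A primitive recursive length bound
would let us decide the problem of Fact~\ref{fact:reset} by exhaustive
search in primitive recursive time. This proves~(ii).

\emph{Step 5: each string can be checked.}
We pass to exponential coordinates, as in~\cite{calafiore}. For a parameter
$\tau>0$, start from $H_i=\tau^{h_{0,i}}$ and update
\[
H_i'=1+\tau^{b_{a,i}}\prod_jH_j^{W_{ij}}.
\]
Output the distribution proportional to
$\bigl(\tau^{d_k}\prod_jH_j^{V_{kj}}\bigr)_k$. At $\tau=e$ this is the
original network, with $H_i=e^{h_i}$.

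Fix a string $w$, and let $\delta_w(\tau)$ be the squared distance between
the outputs of the two networks. All exponents are rational, so $\delta_w$
is semialgebraic over $\Q$. Its zero set is a finite union of open
intervals and algebraic points. Since $e$ is transcendental,
$\delta_w(e)=0$ implies that $\delta_w$ vanishes on an interval. As
$\delta_w$ is analytic on $(0,\infty)$,
\[
\delta_w(e)=0\iff\forall\tau>0\colon\ \delta_w(\tau)=0.
\]
The right side is a sentence over the real field. It is decidable in time
elementary in $|w|$ and the input length~\cite{collins}. By
Theorem~\ref{thm:upper}, it suffices to check the strings of length at most
$A_{m+c}(s)$. The problem therefore lies in \textsc{Ackermann}.
\end{proof}

\begin{remark}
Chen et al.~\cite{chen2018} compare the probabilities of complete strings.
Both theorems hold for that notion too. For Theorem~\ref{thm:upper}, add to
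each model a coordinate that accumulates log-probabilities. Step 5 applies
to products of output probabilities. In the reduction, the shortest string
with $o\ne0$ receives different probabilities from the two networks.
\end{remark}

\subsection{Independence of the Two Hypotheses}

The proof of Theorem~\ref{thm:upper} uses analyticity to lower dimensions,
and the Pfaffian property to count cells. Neither role can be omitted.

\begin{proposition}[Necessity]
No bound depending only on $s$ exists if circuits may also use either
\begin{enumerate}[label=(\roman*),noitemsep]
\item one ReLU gate, which is piecewise linear but not analytic; or
\item one sine gate, which is analytic but has infinitely many isolated
zeros.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is the running example. For (ii), take $h_0=2^N\pi$, $F(h)=h/2$
and $O(h)=\sin h$. The output is $0$ at lengths up to $N$ and is $1$ at
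length $N+1$.
\end{proof}

\section{The Decidability Boundary}
\label{sec:decide}

Theorem~\ref{thm:upper} reduces equivalence to finitely many equations
between explicit real numbers. For softplus we could decide these
equations outright. In general they involve nested exponentials, and we
appeal to Schanuel's conjecture.

\begin{corollary}[Equivalence and Minimisation]
\label{cor:decide}
Under Assumption~\ref{asm:schanuel}, the following are decidable for smooth
recurrent models with rational constants and no $\erf$ gates.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Whether two given models are equivalent.
\item Whether some real weights make a given architecture equivalent to a
given model. Here an architecture is a model with some constants left free,
smooth for all their values.
\end{enumerate}
\end{corollary}

\begin{proof}
The length in Theorem~\ref{thm:upper} does not depend on the weights. Thus
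(i) is a finite conjunction of equations definable in
$(\R,+,\times,<,\exp)$, and (ii) is such a conjunction preceded by
existential quantifiers. Under Assumption~\ref{asm:schanuel}, the theory of
this structure is decidable~\cite{macintyre}.
\end{proof}

The exact probabilities matter. Say that a network \emph{accepts} $w$ if
$\eos$ is strictly more likely than every other symbol after $w$.

\begin{proposition}[Binary Labels]
\label{prop:hard}
It is undecidable whether a rational softplus Elman network accepts any
string. No computable function of the network bounds the length of a
shortest accepted string.
\end{proposition}

\begin{proof}
Allow edges that \emph{test} a counter and may be taken only when it is
zero. Reachability of the target is then undecidable~\cite{minsky}. Use the
construction of Section~\ref{sec:lower}, in which a test leaves the
counters unchanged. Add a register $z$, initially zero, with
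\[
z'=z+\sum_i(p_i-q_i)\boxplus[a\text{ tests }i].
\]
We may assume $|\Sigma|\ge2$. Give two letters the logits $z$ and $-z$. The
network now accepts exactly when $o>|z|$.

A legal run to $\star$, followed by a letter that is not a test, gives
$z=0<o$. Conversely, suppose that a string of length $n+1$ is accepted.
Since $o>0$, its first $n$ letters form a path to $\star$ whose decrements
are legal. The counters are non-negative along this path, so every term
added to $z$ is non-negative.

Suppose that letter $j\le n-1$ tests a counter $i$ of positive value. We
have $\lambda<1/2$ and $\rho=2/(1+\lambda^2)$, so $\rho-1>\lambda$. Just
before this letter, the subtraction formula for $\tanh$
and~\eqref{eq:counter} give
\[
T(p_i-q_i)\ge T(p_i)-T(q_i)\ge(\rho-1)\lambda^j\ge\lambda^{j+1}.
\]
At the end of the string, therefore,
$T(z)\ge\lambda^{j+2}\ge\lambda^{n+1}\ge T(o)$. This contradicts
acceptance. Letter $n$ is not a test, so the path is a legal run. Both
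claims follow.
\end{proof}

\section{What Particular Architectures Require}
\label{sec:frontier}

The reduction in Theorem~\ref{thm:lower} uses exact counters and exact
resets. We now consider architectures that restrict these operations.
Table~\ref{tab:summary} collects the results.

\paragraph{Invertible updates: state-space stacks.}
Suppose each layer updates its state by $h'=Bh+b$, where $B$ and $b$ depend
on the token and on lower layers, and $B$ is always invertible. Diagonal
selective state-space layers, without the short convolution, have this
form. The Jacobian of the whole stack is block triangular and non-singular.

\begin{proposition}[Invertible Updates]
\label{prop:invertible}
Suppose every update of both models has an everywhere non-singular
Jacobian. Then the length in Theorem~\ref{thm:upper} can be replaced by a
tower of exponentials of height $O(m)$ with $s$ on top.
\end{proposition}

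\begin{proof}
Let $\Delta_n=Z_n\setminus Z_{n+1}$, and let $d_n$ be its Hausdorff
dimension, with $\dim\emptyset=-1$. By~\eqref{eq:chain},
$\Delta_{n+1}\subseteq\bigcup_aF_a^{-1}(\Delta_n)$. Each $F_a$ is a local
diffeomorphism, so $d_{n+1}\le d_n$.

Suppose $d_{n_0}\le k$ for an integer $k\ge0$. The circuit $G_{n_0}$ has
size elementary in $s+n_0$. Lemma~\ref{lem:cut}, applied to $\R^m$,
partitions $Z_{n_0}$ into $K$ cells, with $K$ elementary in $s+n_0$. Say
that one of these cells is \emph{cut} at step $n\ge n_0$ if it lies in
$Z_n$ but not in $Z_{n+1}$. In that case $\Delta_n$ contains a non-empty
open subset of the cell, so the cell has dimension at most $k$. By
Lemma~\ref{lem:cut}, its intersection with $Z_{n+1}$ has dimension at most
$k-1$.

Each cell is cut at most once, so some step $n\le n_0+K$ cuts none. For
that $n$, the set $\Delta_n$ lies in what remains of the cells cut earlier.
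Hence $d_n\le k-1$. Start from $d_0\le m$ and repeat this argument $m+1$
times. We reach an $n$ with $\Delta_n=\emptyset$, which is a stationary
step.
\end{proof}

\paragraph{Finitely many patterns: $\tanh$ networks.}
In place of $\boxplus$ we use
\[
x\wedge y:=\tanh x+\tanh y-\tanh(x+y)=\tanh x\,\tanh y\,\tanh(x+y).
\]
This vanishes when either argument does, and is positive when both are
positive. Similar gadgets appear in the analysis of programs with
uninterpreted functions~\cite{gulwani}. The linear independence of
$\tanh$ units used below is classical~\cite{sussmann}.

\begin{proposition}[$\tanh$ Networks]
\label{prop:tanh}
Equivalence of rational $\tanh$ Elman networks is PSPACE-hard. Under
Assumption~\ref{asm:schanuel} it is PSPACE-complete, and inequivalent
networks have a separating string of length at most $(2m+1)^m$.
\end{proposition}

\begin{proof}
\emph{Step 1: reachable states satisfy no accidental linear relations.}
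Run both networks on a non-empty string. Let $v_1,\dots,v_r$ be a
$\Z$-basis of the additive group generated by all pre-activations that
occur, and put $\theta_j=e^{v_j}$. Every hidden value lies in $\Q(\theta)$.
So does every pre-activation, and hence every $v_j$. By
Assumption~\ref{asm:schanuel}, the $\theta_j$ are algebraically
independent.

Let $0<u_1<\cdots<u_k$ be the distinct non-zero absolute values of the
pre-activations at the last step. Suppose $c_0+\sum_ic_i\tanh u_i=0$ with
rational coefficients. This is then an identity of rational functions in
$\theta$. Replacing each $\theta_j$ by $\theta_j^t$ gives
$c_0+\sum_ic_i\tanh(tu_i)=0$ for all real $t$. Setting $t=0$ gives $c_0=0$,
and letting $t\to\infty$ gives $\sum_ic_i=0$. Since
$1-\tanh(tu)\sim2e^{-2tu}$, we obtain $c_1=0$, then $c_2=0$, and so on.

\emph{Step 2: a finite automaton.}
The \emph{pattern} of a state records which of the equations $h_i=0$,
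$h_i=h_j$ and $h_i=-h_j$ hold. There are at most $(2m+1)^m$ patterns. By
Step 1, after a non-empty string, a rational affine form in $h$ vanishes
exactly when its constant term is zero and its signed coefficients sum to
zero within each non-zero class of the pattern.

Because $\tanh$ is odd and injective, the next pattern depends only on
which of certain rational affine forms vanish. The same is true of equality
of the two softmax outputs. Both are thus computable in polynomial time
from the current pattern and, for the former, the letter. The first step
involves only rational numbers and is computed directly. The non-empty
prefixes of a shortest separating string have distinct patterns, which
gives the length bound. Guessing this string letter by letter puts the
problem in PSPACE.

\emph{Step 3: hardness.}
Deciding whether given finite automata accept a common string is
PSPACE-hard~\cite{kozen}. Repeat automata so that there are $2^k$ of them,
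with $k\ge1$. Give each automaton state $v$ a register, initially $1$ for
start states and $0$ otherwise, with
\[
y_v'=\sum_{\text{transitions }(u,b,v)}y_u\wedge[a=b].
\]
The sum of an automaton's accepting registers is positive if it accepts the
string read so far, and zero otherwise. Feed these sums into a complete
binary tree of registers, initially zero, each updated to the $\wedge$ of
its children. The root becomes positive exactly $k$ steps after a commonly
accepted prefix. Use it as the logit of $\eos$, as in
Theorem~\ref{thm:lower}.
\end{proof}

\paragraph{Counters without resets: LSTMs.}
An LSTM cell multiplies its value by a sigmoid forget gate and adds a gated
$\tanh$ candidate. It outputs a sigmoid output gate times the $\tanh$ of
its new value. The pre-activations are affine in the previous outputs, with
token-dependent biases.

\begin{proposition}[LSTMs]
\label{prop:lstm}
Equivalence of rational single-layer LSTMs is EXPSPACE-hard.
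\end{proposition}

\begin{proof}
Target reachability is EXPSPACE-hard for reset machines that have no reset
edges~\cite{lipton}. Set all candidates to $0$ and all initial cell values
to $1$. Represent counter $i$ by two cells with output gate $1/2$ and
initial output $0$. Their forget gates equal $\sig(0)$, except that the
first is $\sig(1)$ on an increment of $i$ and the second is $\sig(1)$ on a
decrement of $i$. The difference of their outputs has the sign of $k_i$,
and replaces $p_i-q_i$.

To obtain a term $\tanh u$, use two cells with forget gate $1/2$ and output
gates $\sig(2u)$ and $\sig(-2u)$. After $n$ letters their outputs differ by
$\tanh(u)\tanh(2^{-n})$. We can therefore run~\eqref{eq:control} with
$\wedge$ in place of $\boxplus$, with $\tanh$ applied to the first
indicator in $g'$, and with all new values multiplied by a positive factor.
Up to the first illegal decrement, every argument of $\wedge$ is
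non-negative. One step later $r$ is zero, and it stays zero. So, as before,
$o\ne0$ exactly after a run to $\star$ and one further letter.
\end{proof}

\begin{table}[h]
\centering\small
\caption{Separating lengths and the complexity of equivalence. Decision
problems have rational weights. Entries marked $\dagger$ assume Schanuel's
conjecture and no $\erf$ gates.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Model} & \textbf{Shortest separating string} & \textbf{Equivalence}\\
\midrule
ReLU Elman~\cite{chen2018} & no computable bound & undecidable\\
Any smooth model & at most $A_{m+c}(s)$ & decidable$^\dagger$\\
Softplus Elman & not primitive recursive & \textsc{Ackermann}-complete\\
LSTM & at most $A_{m+c}(s)$ & EXPSPACE-hard, decidable$^\dagger$\\
Invertible updates & at most a tower of height $O(m)$ & decidable$^\dagger$\\
Rational $\tanh$ Elman & at most $(2m+1)^m$ $^\dagger$ & PSPACE-complete$^\dagger$\\
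\bottomrule
\end{tabular}
\end{table}

\section{Implications for Learning and Verification}
\label{sec:implications}

\paragraph{The form of supervision decides length generalisation.}
A smooth student that matches a smooth teacher's probabilities up to the
length in Theorem~\ref{thm:upper} matches them on every string. With
accept/reject labels, Proposition~\ref{prop:hard} rules out every
computable length for softplus networks. Distillation and classification
thus differ in computability on a single model class.

\paragraph{Universality does not make equivalence undecidable.}
Softplus networks recognise halting computations, yet their equivalence is
decidable. A reduction from halting needs the outputs to remain exactly
unchanged on every string that is not a halting computation.
Theorem~\ref{thm:upper} shows that a smooth network cannot conceal a
difference for that long.

\paragraph{What the guarantee covers.}
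The results concern exact equality in real arithmetic. They say nothing
about agreement up to a tolerance, and the lengths are far too large for
practical testing. Theorem~\ref{thm:lower} shows that their size cannot be
blamed on the analysis. Softmax attention over an unbounded context is not
covered, because its cache has no fixed dimension.

\section{Conclusion}
\label{sec:conclusion}

Finitely many strings do determine whether two smooth recurrent networks
are the same model, and a sufficient length can be computed from their
sizes alone. That length is Ackermannian, and one softplus layer already
rules out every primitive recursive bound.

Three questions remain. The exact complexity for LSTMs and GRUs is not
determined here. The tower in Proposition~\ref{prop:invertible} has no
matching lower bound. Finally, we do not know whether a computable length
exists for smooth causal transformers with unbounded softmax attention over
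a finite vocabulary.

\end{document}
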